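\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\epsilon}
\newcommand{\bE}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sieve}{\textnormal{\textsc{Sieve}}}

\title{Adaptive Multiple-Arm Identification by Binary Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of choosing $K$ out of $n$ stochastic arms so that, with probability at least $1-\delta$, their average mean is within $\eps$ of the best possible. Chen, Chen, Zhang and Zhou (2017) showed that $O((\log\eps^{-1}+\log\delta^{-1})H)$ pulls suffice, where $H$ measures the hardness of the instance. We give a short proof of this theorem. Our algorithm runs a binary search for the boundary between the best $K$ arms and the rest. Its only subroutine retests arms against a threshold until at least half of them pass. The analysis needs only the inequalities of Hoeffding and Markov, treats all values of $K$ alike, and gives the bound with a hardness parameter that is at most $H$.
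\end{abstract}

\section{Introduction}

An experimenter who wants to shortlist the best website designs, or to hire the most reliable workers in a crowd, pays for every noisy observation. Often it is enough that the chosen candidates be nearly optimal on average, and one hopes to pay little when the choice is easy. This is a pure-exploration problem for multi-armed bandits.

In the formal model there are $n$ arms. Each pull of arm $i$ returns an independent sample from an unknown distribution on $[0,1]$ with mean $\theta_i$. For the analysis we number the arms so that $\theta_1\ge\dots\ge\theta_n$, breaking ties arbitrarily; the algorithm does not know this order. Given $1\le K<n$, we call the arms in $[K]=\{1,\dots,K\}$ \emph{top} arms and the others \emph{bottom} arms. The \emph{aggregate regret} \cite{ZCL14} of a set $T$ of $K$ arms is
\[
\mathcal{R}_T=\frac1K\Big(\sum_{i\in[K]}\theta_i-\sum_{i\in T}\theta_i\Big),
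\]
and $T$ is a set of \emph{$\eps$-top-$K$ arms} if $\mathcal{R}_T\le\eps$. For given $\eps,\delta\in(0,1)$, we want to find such a set with probability at least $1-\delta$ using few pulls.

Chen, Chen, Zhang and Zhou \cite{CCZZ17} defined a hardness parameter for this problem and gave two algorithms. The first is simple, but it takes a union bound over the arms and so pays a factor of $\log n$. The second, their main result, removes this factor at a considerable price in complexity. It coordinates five subroutines, one of which is the {\sc OptMAI} algorithm of \cite{ZCL14}, and it repeatedly estimates four order statistics of a changing set of arms. Its cost is bounded by a charging argument and a separate summation lemma.

In this paper we prove their main result with one subroutine and without estimating any order statistic. We pick a threshold, count the arms that appear to exceed it, and move the threshold up or down as in binary search.

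\subsection{Summary of the Main Result}

We recall the hardness parameter of \cite{CCZZ17}. The \emph{gap} of arm $i$ is
\[
\Delta_i=\begin{cases}\theta_i-\theta_{K+1}&\text{if } i\le K,\\ \theta_K-\theta_i&\text{if } i>K.\end{cases}
\]
Let $t$ be the largest integer in $\{0,\dots,K-1\}$ that satisfies\footnote{We use only the first inequality, so it does not matter which convention is adopted when $K+t+1>n$.}
\[
t\,\Delta_{K-t}\le \eps K\qquad\text{and}\qquad t\,\Delta_{K+t+1}\le \eps K,
\]
and put
\[
\Psi_t=\min(\Delta_{K-t},\Delta_{K+t+1}),\qquad
H^{(t,\eps)}=\sum_{i=1}^n\max(\Delta_i,\Psi_t,\eps)^{-2}.
\]
As usual, logarithms inside $O(\cdot)$ are taken to be at least $1$.

\begin{theorem}[{\cite[Theorem 2]{CCZZ17}}]\label{thm:main}
Given $n$, $K$, $\eps$ and $\delta$, a suitable algorithm has probability at least $1-\delta$ of returning $\eps$-top-$K$ arms within
$O\big((\log\eps^{-1}+\log\delta^{-1})\,H^{(t,\eps)}\big)$ pulls.
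\end{theorem}

As in the proof in \cite{CCZZ17}, the bound on the pulls holds on the success event. We obtain the same bound in expectation at the end of Section~\ref{sec:complexity}.

\subsection{Related Works and Comparison}

The worst-case sample complexity of the problem was determined by Zhou, Chen and Li \cite{ZCL14}. An instance-dependent bound, with the gaps truncated only at $\eps$ and with a logarithmic factor that grows with $n$, follows from \cite{CLKLC14}. Sharper bounds are known for exact identification, both for $K=1$ \cite{KKS13,CL15} and for general $K$ \cite{CGL16,CLQ17}. These do not imply Theorem~\ref{thm:main}, since their gaps are not truncated and the bounds for general $K$ can carry a factor of $\log K$. We know of no earlier proof of Theorem~\ref{thm:main} other than the one in \cite{CCZZ17}. That paper also proves a lower bound, which we do not revisit.

Several of our ingredients are borrowed. Keeping sets of accepted, rejected and undecided arms is standard; see \cite{BWV13}. From \cite{CCZZ17} we take two ideas: tolerating $\mathrm{poly}(\eps)K$ misclassified arms, counted by Markov's inequality, and stopping once the precision times the number of open places is $O(\eps K)$. Our stopping rule uses the smaller of the number of arms still to be accepted and the number still to be rejected. The same minimum appears in \cite{CLQ17} as the size of a union bound.

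Our subroutine is a variant of the {\sc Elimination} procedure of Chen and Li \cite{CL15}, which Chen, Li and Qiao \cite{CLQ17} applied to exact top-$K$ selection. That procedure also discards arms below a threshold repeatedly. It runs a separate sampling test to decide when to stop, and leaves at most a constant fraction of low arms. We stop by comparing two set sizes, and leave a fraction $\eta$ at a cost logarithmic in $1/\eta$. Repeated thresholding appears earlier in sparse recovery \cite{HCN09,MN11}, and paying for longer tests by halving the set of arms goes back to median elimination \cite{EMM02}. Guarantees of the kind our subroutine gives, on false discoveries and true positives, are studied for bandits by Jamieson and Jain \cite{JJ18}. Our contribution is the observation that a binary search over such a subroutine is enough for Theorem~\ref{thm:main}, together with its analysis.

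\section{A Binary Search Algorithm for $\eps$-top-$K$ Arms}

We derive Theorem~\ref{thm:main} from a slightly stronger statement. Let $s$ be the largest integer in $\{0,\dots,K-1\}$ with $s\,\Delta_{K-s}\le\eps K$, and put
\[
D_i=\max(\Delta_i,\Delta_{K-s},\eps),\qquad H^*=\sum_{i=1}^n D_i^{-2}.
\]

\begin{theorem}\label{thm:search}
With probability at least $1-\delta$, Algorithm~\ref{alg:search} below returns $\eps$-top-$K$ arms and makes $O\big(H^*\log\frac{2}{\eps\delta}\big)$ pulls.
\end{theorem}

This implies Theorem~\ref{thm:main}: since $s\ge t$, we have $\Delta_{K-s}\ge\Delta_{K-t}\ge\Psi_t$ and so $H^*\le H^{(t,\eps)}$. The parameter $H^*$ already occurs in \cite[Theorem 4]{CCZZ17}, there with the factor $\log n$.

The whole argument uses a single error parameter,
\[
\eta=\eps^2\delta/240 .
\]

\subsection{Finding the Arms Above a Threshold}

Suppose we want to know whether $K$ arms lie above a threshold. If we test each arm once, with an error probability that does not depend on $n$, then the low arms that pass by luck may far outnumber $K$. However, they are a small fraction of the arms tested. So if at least half of the tested arms pass, the lucky ones are also a small fraction of those that pass. If fewer than half pass, we can afford to test the survivors again. This is Algorithm~\ref{alg:sieve}.

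\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Sieve(X,a,b)$}\label{alg:sieve}
\KwIn{$X$: a set of arms; $a<b$: two thresholds}
\KwOut{a subset of $X$}
$P_0\gets X$;\quad $N\gets\lceil 4(b-a)^{-2}\ln\eta^{-1}\rceil$\;
\For{$j=1,2,\dots$}{
  pull each arm of $P_{j-1}$ another $jN$ times\;
  $P_j\gets$ the arms of $P_{j-1}$ whose average over these $jN$ pulls is at least $(a+b)/2$\;
  \lIf{$|P_j|\ge|P_{j-1}|/2$}{\Return $P_j$}
}
\end{algorithm}

\begin{lemma}\label{lem:sieve}
$\Sieve(X,a,b)$ always stops within $4N|X|$ pulls. With probability at least $1-6\eta$, its output $P$ has the following two properties.
\begin{enumerate}
\item[(S1)] At most $\eta|P|$ arms of $P$ have mean at most $a$.
\item[(S2)] At most $\eta K$ top arms of $X\setminus P$ have mean at least $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
A stage that does not return removes more than half of the remaining arms. Hence the procedure stops, after at most $\sum_{j\ge1}jN\cdot2^{1-j}|X|=4N|X|$ pulls.

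Hoeffding's inequality \cite{Hoe63} states that an average of $q$ independent $[0,1]$-valued variables exceeds its expectation by $x>0$ or more with probability at most $e^{-2qx^2}$, and likewise for falling short. So, given the past, an arm of mean at most $a$ that is tested in stage $j$ passes with probability at most $e^{-jN(b-a)^2/2}\le\eta^{2j}$. An arm of mean at least $b$ fails with probability at most $\eta^{2j}$ as well. Note that $\sum_{j\ge1}\eta^{2j}\le2\eta^2$.

For (S1), let $Z_j$ be the number of arms in $P_j$ with mean at most $a$, divided by $|P_{j-1}|$. Set $Z_j=0$ if stage $j$ is not reached or $P_{j-1}=\emptyset$. Then $\bE[Z_j]\le\eta^{2j}$, so by Markov's inequality $\sum_jZ_j\le\eta/2$ except with probability $4\eta$. In that case, if $J$ is the last stage, the number of arms in $P=P_J$ with mean at most $a$ is $Z_J|P_{J-1}|\le(\eta/2)\cdot2|P|$.

For (S2), the expected number of top arms of mean at least $b$ that ever fail is at most $2\eta^2K$. By Markov's inequality, this number exceeds $\eta K$ with probability at most $2\eta$.
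\end{proof}

\subsection{The Search Algorithm}

Algorithm~\ref{alg:search} keeps a set $A$ of accepted arms and a set $S$ of undecided arms. The arms outside $A\cup S$ are \emph{rejected}. It also keeps a window $[\ell,u]$ in which it looks for the boundary. We always write
\[
k=K-|A|,\qquad m=|S|-k,\qquad w=u-\ell .
\]
Thus $k$ arms remain to be accepted and $m$ remain to be rejected. Each round first sieves $S$ at the middle of the window. If at least $k$ arms pass, we reject arms that lie well below the middle. Otherwise we accept arms that lie well above it.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{{\sc SearchTopK}$(n,K,\eps,\delta)$}\label{alg:search}
\KwIn{$n$ arms; $K$: number of arms to select; $\eps$: tolerance; $\delta$: failure probability}
\KwOut{a set of $K$ arms}
$A\gets\emptyset$;\quad $S\gets[n]$;\quad $[\ell,u]\gets[0,1]$\;
\While{$w\cdot\min(k,m)>\eps K/2$}{
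  $z_j\gets\ell+jw/5$ for $j=1,2,3,4$\;
  $P\gets\Sieve(S,z_2,z_3)$\;
  \eIf{$|P|\ge k$}{
    $Q\gets\Sieve(S\setminus P,z_1,z_2)$\tcp*{rejecting round}
    $S\gets P\cup Q$;\quad $\ell\gets z_1$\;
  }{
    $Q\gets\Sieve(P,z_3,z_4)$\tcp*{accepting round}
    $A\gets A\cup Q$;\quad $S\gets S\setminus Q$;\quad $u\gets z_4$\;
  }
}
$A'\gets$ a uniformly random subset of $S$ of size $k$\;
\Return $A\cup A'$\;
\end{algorithm}

A rejecting round keeps at least $k$ arms in $S$, and an accepting round moves fewer than $k$ arms from $S$ to $A$. Hence $1\le k\le|S|$ at all times, and the output is well defined.

\subsubsection{Correctness of Algorithm~\ref{alg:search}}

Let $\cE$ be the event that every call to $\Sieve$ satisfies (S1) and (S2).

\begin{claim}\label{cla:event}
There are at most $10/\eps$ rounds, and $\Pr[\cE]\ge1-\delta/2$.
\end{claim}

\begin{proof}
Since $k\le K$, every round starts with $w>\eps/2$. It shortens the window by $w/5>\eps/10$, which gives the first statement. Each call uses fresh samples, so Lemma~\ref{lem:sieve} applies to it conditionally on the past. A union bound over at most $20/\eps$ calls gives $\Pr[\neg\cE]\le120\eta/\eps\le\delta/2$.
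\end{proof}

Let $\alpha$ be the number of accepted bottom arms and $\beta$ the number of rejected top arms. Both the correctness and the cost of the algorithm follow from the next lemma.

\begin{lemma}\label{lem:invariant}
On $\cE$, the following statements hold after $r$ rounds.
\begin{enumerate}
\item[(I1)] $\max(\alpha,\beta)\le r\eta K$.
\item[(I2)] At most $2\eta K$ top arms of $S$ have mean above $u$.
\item[(I3)] At most $\eta(|A|+|S|)$ arms of $S$ have mean below $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three hold for $r=0$. Consider one more round, and let $A,S,k,\alpha,\beta$ denote the values at its start.

\emph{Rejecting round.} Here $\alpha$ and $u$ do not change and no arm enters $S$, so (I2) persists. By (S1) for both calls, at most $\eta(|P|+|Q|)$ arms of $P\cup Q$ have mean below $z_1$, which gives (I3). For (I1) there are two cases.
\begin{itemize}
\item If $\theta_K\ge z_2$, then every top arm has mean at least $z_2$. By (S2) for the second call, $\beta$ grows by at most $\eta K$.
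\item If $\theta_K<z_2$, then every bottom arm has mean below $z_2$. By (S1) for the first call, $P$ contains at least $(1-\eta)|P|\ge k-\eta K$ top arms. So $A\cup P$ contains at least $K-\alpha-\eta K$ top arms. None of them is rejected, so the new value of $\beta$ is at most $\alpha+\eta K$.
\end{itemize}

\emph{Accepting round.} Here $\beta$, $\ell$ and $|A|+|S|$ do not change and no arm enters $S$, so (I3) persists. The new undecided set is $(S\setminus P)\cup(P\setminus Q)$. By (S2) for both calls, at most $2\eta K$ of its top arms have mean above $z_4$, which gives (I2). For (I1) there are again two cases.
\begin{itemize}
\item If $\theta_K\le z_3$, then every bottom arm has mean at most $z_3$. By (S1) for the second call, $\alpha$ grows by at most $\eta|Q|\le\eta K$.
\item If $\theta_K>z_3$, then every top arm has mean above $z_3$. By (S2) for the first call, $A\cup P$ contains at least $K-\beta-\eta K$ top arms. Since $|A\cup P|<K$ and $Q\subseteq P$, the new value of $\alpha$ is at most $\beta+\eta K$.
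\end{itemize}
In all four cases $\max(\alpha,\beta)$ grows by at most $\eta K$.
\end{proof}

By (I1) and Claim~\ref{cla:event}, on $\cE$ we always have
\begin{equation}\label{eq:few}
\max(\alpha,\beta)+2\eta K\le 12\eta K/\eps\le\eps K/20 .
\end{equation}

We can now bound the regret of the output $T=A\cup A'$. Fix a run of the loop in which $\cE$ holds. By (I3) and $k\le|S|$, the expected number of arms in $A'$ with mean below $\ell$ is at most
\[
\frac{k}{|S|}\cdot\eta(|A|+|S|)\le\eta(|A|+k)=\eta K .
\]
By Markov's inequality this number is at most $\eps K/4$, except with probability $4\eta/\eps\le\delta/2$. Assume that it is.

Match the arms $i\in[K]\setminus T$ with the arms $j\in T\setminus[K]$ in any way, so that $K\mathcal{R}_T$ is the sum of $\theta_i-\theta_j$ over the pairs. Call a pair \emph{regular} if $i,j\in S$, $\theta_i\le u$ and $\theta_j\ge\ell$. A regular pair contributes at most $w$. It has $i\in S\setminus A'$ and $j\in A'$, so there are at most $\min(k,m)$ regular pairs. Any other pair contributes at most $1$. In such a pair, $i$ was rejected, or $j\in A$, or $i\in S$ has mean above $u$, or $j\in A'$ has mean below $\ell$. The stopping rule, (I2) and \eqref{eq:few} therefore give
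\[
K\mathcal{R}_T\le w\min(k,m)+(\beta+\alpha+2\eta K)+\frac{\eps K}{4}
\le\frac{\eps K}{2}+\frac{\eps K}{10}+\frac{\eps K}{4}<\eps K .
\]
So with probability at least $1-\delta$, the event $\cE$ holds and $T$ is a set of $\eps$-top-$K$ arms.

\subsubsection{Query Complexity of Algorithm~\ref{alg:search}}\label{sec:complexity}

It remains to bound the number of pulls on $\cE$. We show that in every round, half of the undecided arms are hard enough to pay for the round.

\begin{lemma}\label{lem:hard}
On $\cE$, at the start of every round, at least $|S|/2$ arms $i$ satisfy $D_i\le4w$.
\end{lemma}

\begin{proof}
The loop condition gives $k,m>\eps K/(2w)\ge\eps K/2$, so the right side of \eqref{eq:few} is less than $\min(k,m)/10$. The set $S$ consists of $k+\alpha-\beta$ top arms and $m-\alpha+\beta$ bottom arms. Let $U$ be the set of its top arms with mean at most $u$, and let $V$ be the set of its bottom arms with mean at least $\ell$. Using (I2), (I3), \eqref{eq:few} and $|A|+|S|=K+m$, we get
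\[
|U|\ge k-\beta-2\eta K>k/2,\qquad |V|\ge m-\alpha-\eta K-\eta m>m/2 .
\]
In particular both sets are nonempty, so $\ell\le\theta_{K+1}\le\theta_K\le u$. Hence $\Delta_i\le w$ for all $i\in U\cup V$, and $|U\cup V|>|S|/2$.

Since $\eps<2w$, it only remains to show that $\Delta_{K-s}\le4w$. If $s<|U|$, then $U$ contains an arm $i\le K-s$, and $\Delta_{K-s}\le\Delta_i\le w$. Otherwise $s>k/2>\eps K/(4w)$, and $\Delta_{K-s}\le\eps K/s<4w$.
\end{proof}

Round $r$ starts with a window of width $w_r=(4/5)^{r-1}$, and both of its calls have $b-a=w_r/5$. By Lemma~\ref{lem:sieve} it makes $O(|S|\,w_r^{-2}\ln\eta^{-1})$ pulls. By Lemma~\ref{lem:hard}, the total on $\cE$ is therefore at most $O(\ln\eta^{-1})$ times
\[
\sum_{r\ge1}w_r^{-2}\,\big|\{i: D_i\le4w_r\}\big|
=\sum_{i=1}^n\ \sum_{r:\,w_r\ge D_i/4}w_r^{-2}
\le\sum_{i=1}^n\frac{16\,D_i^{-2}}{1-(4/5)^2}=O(H^*).
\]
As $\ln\eta^{-1}=O(\log\frac2{\eps\delta})$, this completes the proof of Theorem~\ref{thm:search}, and hence of Theorem~\ref{thm:main}. \qed

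\medskip\noindent\textbf{Remark.} Every round has $w>\eps/2$, so the algorithm makes $O(n\eps^{-2}\ln\eta^{-1})$ pulls even when $\cE$ fails. If we run it with $\eps^2\delta$ in place of $\delta$, then $\Pr[\neg\cE]\le\eps^2$. Since $H^*\ge n$, the bound of Theorem~\ref{thm:search} then holds for the expected number of pulls as well.

\section{Conclusion and Future Work}

We proved the instance-dependent bound of \cite{CCZZ17} for $\eps$-top-$K$ arms by a binary search over thresholds. No union bound over the arms is needed, because the false positives of $\Sieve$ are few compared with its output, however large its input is. The search relies on a single threshold separating the optimal arms from the others. This fails under general matroid constraints, and it would be interesting to find an equally short argument in that setting.

\end{document}
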